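# Density Estimation From Covariate Information and Growth Rings: How Many Rings Should Be Measured?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age density of a fish population can be estimated from $m$ inexpensive length measurements, calibrated against $n$ reference fish whose otolith rings have been counted. The positions of the rings also record earlier lengths, and we ask what that record is worth. We assume that growth curves are increasing, have $s+1$ bounded derivatives, are independent of age at capture, and have the same law in both populations. We assume too that earlier lengths are read exactly, that the age density has $s$ derivatives and is supported inside the reference age range, and that the mixing operator smooths by $a$ derivatives. If $k$ sufficiently close rings are measured on each fish, where $1\le k\le s$, then the minimax mean integrated squared error is of order
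$$m^{-2s/(2s+2a+1)}+n^{-2s/(2s+2a+3-2k)}+n^{-1},$$
up to a logarithmic factor when $k=a+\frac32$. One ring gives the same rate as none. Each further ring, in this range, removes one degree of ill-posedness from the calibration error until the rate $n^{-1}$ is reached. Rings at a fixed spacing give no improvement. With complete growth histories, the terms in $n$ become $n^{-\min(1,s/a)}$.

KEY WORDS: Back-calculation; Calibration; Deconvolution; Functional data analysis; Ill-posed problem; Minimax rate; Summation by parts; Unknown operator.

## 1. INTRODUCTION

Lengths of fish are cheap to measure, whereas an age is obtained only by sectioning the otolith and counting its rings. Elmore, Hall, and Troynikov (2006) showed how to estimate the age density $g$ of a population $\Pi_1$ from $m$ lengths, using $n$ length–age pairs $(S_i,T_i)$ from a reference population $\Pi_0$. If length $U$, given age $V$, has the same distribution in the two populations, then
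$$f_U(u)=\int f_{U|V}(u|v)\,g(v)\,dv, \tag{1}$$
and an empirical version of this equation can be inverted. Those authors observed that accuracy is governed by the smaller sample. In practice that is the expensive one.

However, most of the expense lies in preparing the section, and a prepared section offers more than a count. The radius of a ring indicates the length of the fish when the ring was laid down. Recovering such lengths is known as back-calculation (Francis 1990), and many species form daily as well as annual rings (Pannella 1971). Each reference fish therefore carries its own growth curve, of which $(S_i,T_i)$ is only the endpoint. We ask how many rings must be measured, and where, if the number of aged fish is to stop being the limiting factor.

It might be expected that a bounded number of rings could alter only constants. Equation (1) involves just the one-dimensional marginal distributions of the growth curve, and $k$ extra readings give only $k+1$ times as many length–age pairs. For the mean of sparsely and noisily observed curves, a bounded number of readings indeed leaves the exponent unchanged (Cai and Yuan 2011).

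The answer here is different. For smooth increasing curves and a mildly ill-posed operator, under the conditions of Section 4.1, we show the following.

- One earlier reading, wherever it is placed, does not improve the minimax rate. Nor does the full set of annual rings.
- Two sufficiently close rings reduce by one the degree of ill-posedness attached to $n$. So does each further ring, provided that the number of rings does not exceed the number of derivatives of $g$, until the rate $n^{-1}$ is reached.
- Complete curves give the same rate as deconvolution with a direct sample of errors, although our operator need not be a convolution and has no known diagonalization.

In particular, if $g$ is smooth enough and lengths are plentiful, then finitely many rings per fish allow the whole density to be estimated root-$n$ consistently. The rates are established by upper and lower bounds, which match except for a logarithm in one borderline case.

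Work on (1) in fisheries science includes that of Kimura and Chikuni (1987) and Troynikov and Robertson (2005). In machine learning the model is called continuous target shift. Kim, Zhang, Zhao, and Tian (2024) analyzed a Tikhonov estimator, and Liu and Guo (2026) obtained finite-sample rates in a reproducing kernel norm. Those analyses use one covariate–label pair per reference individual. Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008) treated operators observed in white noise. The closest results are those of Neumann (1997) and Johannes (2009) on deconvolution with an estimated error density. They correspond to growth curves that are known to be translates of a single straight line, so that one reading reveals the entire curve and our question does not arise.

Several of our tools are borrowed. Hall and Yatchew (2007) showed that data on derivatives of a regression function can produce root-$n$ rates. Here the information concerns derivatives of individual paths, and it is converted into information about a density by integration by parts, a device familiar in Monte Carlo work (Fournié, Lasry, Lebuchoux, Lions, and Touzi 1999). The discrete form that we iterate is the one behind the Kusmin–Landau inequality (Graham and Kolesnik 1991, chap. 2). For complete curves we use the stochastic saddle-point method of Nemirovski, Juditsky, Lan, and Shapiro (2009). The rate for a known operator is classical (Fan 1991).

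## 2. METHODOLOGY

### 2.1 Overview

Scale age to $[0,1]$, and let $X$ be a random increasing function with unknown law $P$, representing length as a function of age. Reference fish $i$ has curve $X_i$ and age $T_i$, and $S_i=X_i(T_i)$. Its rings give access to $X_i(t)$ for $t\le T_i$. From $\Pi_1$ we observe $U_j=\tilde X_j(V_j)$ for $1\le j\le m$. All curves have law $P$, the $T_i$ have unknown density $f_T$, the $V_j$ have density $g$, and all curves and ages are independent.

We take $g$ to be supported in a known interval $\mathcal I=[\alpha,\beta]$, where $0<\alpha<\beta<1$. Put $\mathcal Fh(\xi)=\int e^{i\xi t}h(t)\,dt$, $\langle\xi\rangle=(1+\xi^2)^{1/2}$, and
$$\|h\|_b^2=(2\pi)^{-1}\int\langle\xi\rangle^{2b}|\mathcal Fh(\xi)|^2\,d\xi .$$
Thus $\|\cdot\|_0$ is the $L_2$ norm. For an integer $s\ge1$, let $\mathcal H$ be the Hilbert space of real functions that vanish outside $\mathcal I$ and have $\|h\|_s<\infty$. Let $\mathcal G$ be the set of probability densities in $\mathcal H$ with $\|h\|_s\le B$.

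For an increasing function $x$, write $x_\#h=(h/x')\circ x^{-1}$, extended by zero outside the range of $x$. Define $Kh=E(X_\#h)$. Then (1) reads $f_U=Kg$, and the symmetric operator of Elmore et al. (2006) is $K^*K$. In the frequency domain,
$$\kappa_\xi h\equiv\mathcal F(Kh)(\xi)=E\int h(t)\,e^{i\xi X(t)}\,dt. \tag{2}$$

A pair $(S_i,T_i)$ gives one value of the integrand in (2). That value has size 1, although the integral is very small when $\xi$ is large. Integration by parts gives
$$\int h\,e^{i\xi X}=\frac{i}{\xi}\int (h/X')'\,e^{i\xi X}. \tag{3}$$
The new integrand has size $|\xi|^{-1}$. To evaluate it we need $X'$ and $X''$, which suggests that two nearby rings are required. Each repetition gains another factor $|\xi|^{-1}$ and calls for one more ring.

### 2.2 Estimator Based on $k$ Rings

Suppose that we read $X_i$ at $T_i,T_i-\Delta,\dots,T_i-k\Delta$, omitting negative ages, where $k\Delta<\min(\alpha,1-\beta)$. Put $q=\max(k-1,0)$. Replacing derivatives in (3) by differences would cause bias, so we use an exact discrete identity instead. Define
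$$\lambda_\xi(t)=\frac{1-\exp[-i\xi\{X(t)-X(t-\Delta)\}]}{\Delta},\qquad 
L_\xi h(t)=\frac1\Delta\left\{\frac{h(t)}{\lambda_\xi(t)}-\frac{h(t+\Delta)}{\lambda_\xi(t+\Delta)}\right\}.$$
Since $\Delta\lambda_\xi(t)e^{i\xi X(t)}=e^{i\xi X(t)}-e^{i\xi X(t-\Delta)}$, a change of variable shows that $\int h\,e^{i\xi X}=\int (L_\xi h)\,e^{i\xi X}$ whenever $\lambda_\xi$ is bounded away from 0. Put
$$W_\xi(t;X)h=(L_\xi^qh)(t-q\Delta)\,e^{i\xi X(t-q\Delta)}\quad\text{for }|\xi|\ge1,$$
and use the same formula with $q=0$ for $|\xi|<1$. This quantity vanishes unless $\alpha\le t\le\beta+q\Delta$, and it depends on $X$ only through $X(t),\dots,X(t-k\Delta)$. Moreover,
$$\int_0^1W_\xi(t;X)h\,dt=\int h\,e^{i\xi X}. \tag{4}$$

Let $\mathcal V_i$ be the set of points in $[0,1]$ whose nearest reference age is $T_i$, and let $w_i$ be its length. These weights make it unnecessary to estimate $f_T$. Define
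$$\hat\kappa_\xi h=\sum_{i=1}^nw_i\,W_\xi(T_i;X_i)h,\qquad \hat\varphi(\xi)=\frac1m\sum_{j=1}^me^{i\xi U_j}.$$
Given a cutoff $J\ge1$ and the degree of ill-posedness $a$, let $\mathcal Y$ be the real Hilbert space of complex functions on $[-J,J]$ with
$$\|y\|_{\mathcal Y}^2=(2\pi)^{-1}\int_{-J}^J\langle\xi\rangle^{2a}|y(\xi)|^2\,d\xi .$$
We regard $\kappa$ and $\hat\kappa$ as maps from $\mathcal H$ to $\mathcal Y$. Our estimator is
$$\hat g=\mathop{\rm argmin}_{h\in\mathcal G}\|\hat\kappa h-\hat\varphi\|_{\mathcal Y}. \tag{5}$$
The problem is convex. A solution exists because $\mathcal G$ is compact in the supremum norm, and we take any measurable one.

### 2.3 Estimator Based on Complete Histories

Now suppose that $X_i$ is read on all of $[0,T_i]$. Relabel the fish with $T_i\ge\beta$ as $1,\dots,n_0$. Each supplies an operator $M_ih(\xi)=\int h\,e^{i\xi X_i}$ from $\mathcal H$ to $\mathcal Y$, with mean $\kappa$.

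Let $\mathcal B$ be the unit ball of $\mathcal Y$, and put $\Lambda=J^{\max(a-s,0)}+\|\hat\varphi\|_{\mathcal Y}$ and $\gamma=(\Lambda n_0^{1/2})^{-1}$. Starting from a fixed $h_1\in\mathcal G$ and $y_1=0$, define
$$h_{i+1}={\rm Proj}_{\mathcal G}(h_i-\gamma M_i^*y_i),\qquad y_{i+1}={\rm Proj}_{\mathcal B}\{y_i+\gamma(M_ih_i-\hat\varphi)\}, \tag{6}$$
where the projections are taken in $\mathcal H$ and $\mathcal Y$. The estimator is $\tilde g=n_0^{-1}\sum_{i\le n_0}h_i$, or $h_1$ if $n_0=0$. Because each curve is used once, no bound on the operator norm of $n_0^{-1}\sum M_i-\kappa$ is needed.

## 3. SMOOTHING PARAMETER AND RING SPACING

Put $d_k=\max\{2(a-q)+1,\,0\}$, where again $q=\max(k-1,0)$. For $\hat g$ we take
$$J=\min\big\{m^{1/(2s+2a+1)},\,n^{1/(2s+d_k)}\big\},\qquad 0<\Delta\le\min\left\{\frac{\pi}{BJ},\,\frac{\min(\alpha,1-\beta)}{k+1}\right\}. \tag{7}$$
Below, $B$ also bounds the growth rate. Thus (7) asks that growth between successive rings not exceed half the shortest wavelength used. Apart from a constant factor, the rings need be no closer than the resolution $J^{-1}$ of the estimator itself. For $\tilde g$ we take
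$$J=\min\big\{m^{1/(2s+2a+1)},\,n^{1/\{2\max(a,s)\}}\big\}. \tag{8}$$
These choices use $s$, $a$, and $B$. We do not study empirical choice of them.

## 4. THEORETICAL PROPERTIES

### 4.1 Conditions

Fix an integer $s\ge1$, a real number $a>0$, and $B\ge1$. Let $\mathcal C$ be the class of triples $(g,P,f_T)$ satisfying the following conditions.

(C1) $g\in\mathcal G$, and $f_T\ge1/B$ on $[0,1]$.

(C2) With probability 1, $X$ has $s+1$ continuous derivatives, $X'\ge1/B$, and $|X^{(j)}|\le B$ for $1\le j\le s+1$.

(C3) For all $h\in\mathcal H$, $\ \|h\|_0\le B\|Kh\|_a$ and $\|Kh\|_{s+a}\le B\|h\|_s$.

Condition (C2) gives the growth rate as many derivatives as $g$. Condition (C3) says that $K$ smooths by $a$ derivatives. It plays the role of the assumption that the eigenvalues of $K^*K$ decay like $j^{-2a}$.

For example, if $X(t)=t+e$, and the characteristic function of $e$ has modulus of exact order $\langle\xi\rangle^{-a}$, then (C3) holds for large $B$. It also holds for many families of curves that cross. Let $a$ be an integer and
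$$X(t)=x_0(t)+e_1x_1(t)+\dots+e_ax_a(t),$$
where the $x_j$ are infinitely differentiable, $x_0'>0$, and $x_j>0$ and $x_j'\ge0$ for $j\ge1$. Let $(e_1,\dots,e_a)$ have a compactly supported density on $[0,\infty)^a$ that is smooth up to the boundary and positive at the origin. Then $f_{U|V}(u|v)=z^{a-1}c(z,v)$ for $z=u-x_0(v)>0$, where $c$ is smooth and $c(0,v)>0$. Hence $(Kh)^{(a)}$ equals $(a-1)!\,x_{0\#}\{c(0,\cdot)h\}$ plus a Volterra integral of $h$ with smooth kernel. Gronwall's inequality gives the first part of (C3), and further differentiation gives the second.

The minimax risk for given data is $\inf_{\check g}\sup_{\mathcal C}E\|\check g-g\|_0^2$, where the infimum is over all estimators based on those data. We assume throughout that $B$ exceeds a constant depending only on $s$ and $\mathcal I$, and that $m,n\ge2$. The constants $c,C>0$ do not depend on $m$, $n$, $\Delta$, or the member of $\mathcal C$. Put
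$$r_m=m^{-2s/(2s+2a+1)}.$$

### 4.2 Rates of Convergence With a Bounded Number of Rings

**Theorem 1.** *Let $0\le k\le s$, and choose $J$ and $\Delta$ as in (7). Then*
$$\sup_{\mathcal C}E\|\hat g-g\|_0^2\le C\big\{r_m+n^{-2s/(2s+d_k)}\big\}, \tag{9}$$
*except that if $q=a+\frac12$, then the second term is multiplied by $\log n$.*

The converse applies to arbitrarily placed rings. Fix integers $N,k\ge0$ and $\Delta_0>0$. An *$(N,k,\Delta_0)$ scheme* records $T_i$ and the values of $X_i$ at no more than $N+1$ distinct ages, including $T_i$, such that no closed interval of length $\Delta_0$ contains more than $k+1$ of these ages. The ages may be any measurable functions of $T_i$, $m$, and $n$. The scheme of Section 2.2 is of this type, with $N=k$, whatever the value of $\Delta$.

**Theorem 2.** *For every $(N,k,\Delta_0)$ scheme, the minimax risk is at least*
$$c\big\{r_m+n^{-2s/(2s+d_k)}\big\},$$
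*where $c$ depends on the scheme only through $N$, $k$, and $\Delta_0$. The term in $m$ persists if $P$ is known, and the term in $n$ persists if $f_U$ and $f_T$ are known.*

Since $d_0=d_1=2a+1$, the minimax rate with no rings or one ring is $\min(m,n)^{-2s/(2s+2a+1)}$. This confirms, in the minimax sense over $\mathcal C$, the observation of Elmore et al. (2006) about the smaller sample. Reading the current length and every annual ring is a scheme with $k=1$, so it has the same rate. The exponent depends on the size of the largest cluster of readings, and not on their total number.

To appreciate why the first ring does not help, perturb $g$ at frequency $J$, and suppose that this changes $f_U$ by an amount $\delta$. The change can be canceled exactly by a slight distortion of the length scale. The distortion alters the density of lengths by order $\delta$, and it alters growth rates by the same order. However, it alters the $k$th derivative of a curve by order $\delta J^{k-1}$. It therefore becomes easier to detect only when $k\ge2$.

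The theorems also determine how many fish must be aged. Outside the borderline case, and for $k\le s$, the known-operator rate $r_m$ is attainable if and only if $n$ is at least of order $m^{(2s+d_k)/(2s+2a+1)}$. Table 1 gives an example.

*Table 1. Minimax Rates When $s=4$ and $a=2$*

| Rings measured on each fish | Term in $n$ | Order of $n$ needed to attain $r_m$ |
|---|---|---|
| None, one, or all annual rings | $n^{-8/13}$ | $m$ |
| Two close rings | $n^{-8/11}$ | $m^{11/13}$ |
| Three close rings | $n^{-8/9}$ | $m^{9/13}$ |
| Four close rings | $n^{-1}$ | $m^{8/13}$ |
| Complete history | $n^{-1}$ | $m^{8/13}$ |

### 4.3 Rate of Convergence With Complete Histories

**Theorem 3.** *If each $X_i$ is observed on $[0,T_i]$, then the minimax risk is of exact order*
$$r_m+n^{-\min(1,s/a)},$$
*and this order is attained by $\tilde g$ with $J$ as in (8). The lower bound holds even if each $X_i$ is observed on all of $[0,1]$.*

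This is the rate that Neumann (1997) and Johannes (2009) found for translates. Passing from that family to the whole of $\mathcal C$ costs nothing in rate, not even a logarithm. Theorems 1 and 3 together show that if $a+\frac32<k\le s$, then $k$ close rings give the same rate as the entire growth history.

### 4.4 Scope of the Results

Theorem 1 assumes exact readings, but the gain does not rest on exact knowledge of derivatives. Let $s\ge2$, and suppose that, in addition to $(S,T)$, each fish independently supplies noisy measurements $R_1$ and $R_2$. Assume that, given $(X,T)$, these have means $1/X'(T)$ and $(1/X')'(T)$ and bounded second moments. In view of (3), we may use $i\xi^{-1}\{h'(T)R_1+h(T)R_2\}e^{i\xi S}$ in place of $W_\xi(T;X)h$ for $|\xi|\ge1$. The proof of Lemma A.1 is unchanged, and the bound in Theorem 1 for $k=2$ holds.

Some cases remain open. If $k>s$ and $s\le a+\frac32$, then the upper bound obtained by using $s$ of the rings need not match our lower bounds. We have not determined the rate for spacings that shrink more slowly than (7) requires. The lower bounds remain valid if (C2) is imposed on all derivatives of order at most $s+a+1$, but we make no claim for smoother curves. Severely ill-posed cases, such as normally distributed length at age, and mortality that depends on size lie outside our assumptions.

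## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Let $h\in\mathcal G$. Apply the first part of (C3) to $h-g$, and use the second part to bound the contribution of frequencies $|\xi|>J$. This gives
$$\|h-g\|_0^2\le B^2\|\kappa(h-g)\|_{\mathcal Y}^2+4B^6J^{-2s}. \tag{A.1}$$
Put $D_1=\|\hat\varphi-\kappa g\|_{\mathcal Y}$. Since $\hat\varphi(\xi)$ has mean $\kappa_\xi g$ and variance at most $1/m$,
$$ED_1^2\le CJ^{2a+1}/m. \tag{A.2}$$
Let $\|\cdot\|_*$ be the norm in the Hilbert space dual to the complexification of $\mathcal H$.

**Lemma A.1.** *Under the conditions of Theorem 1, $E\|\hat\kappa_\xi-\kappa_\xi\|_*^2\le Cn^{-1}\langle\xi\rangle^{-2q}$ for $|\xi|\le J$.*

*Proof.* Let $\|h\|_s\le1$. Suppose first that $q\ge1$ and $1\le|\xi|\le J$. Put $v(t)=\{X(t)-X(t-\Delta)\}/\Delta$. By (C2), $1/B\le v\le B$, and the first $s$ derivatives of $v$ are bounded by $B$. We have
$$\lambda_\xi=\xi\,v\,\Gamma(\xi\Delta v),\qquad \Gamma(z)=(1-e^{-iz})/z.$$
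The function $\Gamma$ is smooth and has no zero in $[-\pi,\pi]$, and $|\xi\Delta v|\le\pi$ by (7). Hence $\xi/\lambda_\xi$ and its first $s$ derivatives are bounded by $C$.

A difference quotient of $\phi$ has $\|\cdot\|_{j-1}$ norm at most $\|\phi\|_j$. Therefore $\|L_\xi\phi\|_{j-1}\le C|\xi|^{-1}\|\phi\|_j$ for $1\le j\le s$. Since $s-q\ge1$, iteration gives $\|L_\xi^qh\|_1\le C|\xi|^{-q}$. It follows that
$$\sup_t|W_\xi(t;X)h|\le C\langle\xi\rangle^{-q},\qquad \|\partial_tW_\xi(\cdot\,;X)h\|_0\le C\langle\xi\rangle^{1-q}. \tag{A.3}$$
If $q=0$ or $|\xi|<1$, then (A.3) is immediate.

Condition on $T_1,\dots,T_n$. The summands of $\hat\kappa_\xi$ are then independent. By (A.3), the conditional variance of $\hat\kappa_\xi$ in the norm $\|\cdot\|_*$ is at most $C\langle\xi\rangle^{-2q}\sum w_i^2$.

Put $\mu(t)=E\{W_\xi(t;X)h\}$. By (4), $\int_0^1\mu=\kappa_\xi h$, and so the conditional bias of $\hat\kappa_\xi h$ has modulus
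$$\Big|\sum_i\int_{\mathcal V_i}\{\mu(T_i)-\mu(t)\}\,dt\Big|\le\sum_iw_i\int_{\mathcal V_i}|\mu'|\le\Big(\sum_iw_i^3\Big)^{1/2}\|\mu'\|_0 .$$
By (A.3), $\|\mu'\|_0\le C\langle\xi\rangle^{1-q}$, uniformly in $h$.

As $f_T\ge1/B$, each spacing of the $T_i$ is at most $B$ times the corresponding spacing of a uniform sample. Each $w_i$ is at most the sum of two spacings. Thus $E\sum w_i^j\le Cn^{1-j}$ for $j=2,3$, and
$$E\|\hat\kappa_\xi-\kappa_\xi\|_*^2\le C\langle\xi\rangle^{-2q}\big(n^{-1}+\langle\xi\rangle^2n^{-2}\big).$$
The lemma follows, because (7) implies that $J\le n^{1/2}$. ∎

Put $D_2=\sup_{h\in\mathcal G}\|(\hat\kappa-\kappa)h\|_{\mathcal Y}$. By the lemma,
$$ED_2^2\le Cn^{-1}\int_{-J}^J\langle\xi\rangle^{2(a-q)}\,d\xi .$$
This is at most $CJ^{d_k}/n$, or $Cn^{-1}\log n$ if $q=a+\frac12$.

By (5), $\|\hat\kappa\hat g-\hat\varphi\|_{\mathcal Y}\le\|\hat\kappa g-\hat\varphi\|_{\mathcal Y}\le D_1+D_2$. Hence $\|\kappa(\hat g-g)\|_{\mathcal Y}\le2(D_1+D_2)$. Substituting in (A.1), and using (A.2) and (7), we obtain (9). ∎

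### A.2 Proof of the Upper Bound in Theorem 3

By (C2) and the chain rule, $\|X_\#h\|_s\le C\|h\|_s$. Therefore $M_i$ and $\kappa$ have operator norms at most $CJ^{\max(a-s,0)}\le C\Lambda$.

Condition on all the $U_j$ and $T_i$, and suppose that $n_0\ge1$. Projection onto a closed convex set does not increase the distance to a point of that set. So (6) implies that
$$\|h_{i+1}-g\|_s^2\le\|h_i-g\|_s^2-2\gamma\,(y_i,M_i(h_i-g))+C\gamma^2\Lambda^2,$$
where $(\cdot,\cdot)$ is the inner product in $\mathcal Y$. Summing over $i\le n_0$, and treating $y_i$ in the same way, we find that for all $y\in\mathcal B$,
$$\sum(y_i,M_i(h_i-g))\le C\Lambda n_0^{1/2},\qquad\sum(y-y_i,M_ih_i-\hat\varphi)\le C\Lambda n_0^{1/2}.$$
Add these inequalities and take the supremum over $y$, to get
$$\Big\|\sum(M_ih_i-\hat\varphi)\Big\|_{\mathcal Y}\le C\Lambda n_0^{1/2}+\sum(y_i,M_ig-\hat\varphi).$$
Also,
$$n_0\kappa(\tilde g-g)=\sum(M_ih_i-\hat\varphi)-\sum(M_i-\kappa)h_i+n_0(\hat\varphi-\kappa g).$$
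Consequently,
$$n_0\|\kappa(\tilde g-g)\|_{\mathcal Y}\le C\Lambda n_0^{1/2}+2n_0D_1+\Big|\sum(y_i,(M_i-\kappa)g)\Big|+\Big\|\sum(M_i-\kappa)h_i\Big\|_{\mathcal Y}.$$

The pair $(h_i,y_i)$ depends only on $M_1,\dots,M_{i-1}$. The last two sums are therefore martingales with increments bounded by $C\Lambda$, and their second moments are at most $C\Lambda^2n_0$. Thus the conditional mean of $\|\kappa(\tilde g-g)\|_{\mathcal Y}^2$ is at most $C(\Lambda^2/n_0+D_1^2)$.

Now $\Lambda\le CJ^{\max(a-s,0)}+D_1$, and $n_0$ is binomial with success probability at least $(1-\beta)/B$. The event $n_0=0$ has exponentially small probability. Using (A.1) and (A.2), we deduce that
$$E\|\tilde g-g\|_0^2\le C\big(J^{2\max(a-s,0)}n^{-1}+J^{2a+1}m^{-1}+J^{-2s}\big).$$
The choice (8) gives the result. ∎

### A.3 Preliminaries for the Lower Bounds

We use two standard facts (Tsybakov 2009, thms. 2.2 and 2.5 and lemma 2.9). In each, $c$ is an absolute constant.

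(F1) Suppose that two hypotheses have age densities $g$ and $g^\dagger$, and that the Kullback–Leibler divergence between the laws of the data is at most 1. Then the minimax risk is at least $c\|g-g^\dagger\|_0^2$.

(F2) Let hypotheses be indexed by $\sigma\in\{0,1\}^J$, where $J\ge8$. Suppose that $\|g_\sigma-g_{\sigma'}\|_0^2\ge\tau J^{-1}\sum_j|\sigma_j-\sigma_j'|$, and that the divergence of each law from the law for $\sigma=0$ is at most $J/100$. Then the minimax risk is at least $c\tau$.

We bound divergences by chi-squared distances, and we take $f_T$ to be uniform. From here on, $J$ is a parameter of the construction, and $\epsilon>0$ is a small constant that is chosen last. Let $\mathcal I_1=[t_1,t_1+\ell]$ be a fixed interval in the interior of $\mathcal I$.

The gamma density with shape $a$ has a Fourier transform of modulus $\langle\xi\rangle^{-a}$. Multiply it by $\chi(x/R)$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 near 0, and vanishes on $[1,\infty)$. The part removed tends to 0 in the Schwartz topology as $R\to\infty$. Fixing a large $R$ and renormalizing, we obtain a density $p_0$, supported in $[0,R]$, such that
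$$\tfrac12\le\langle\xi\rangle^a|\mathcal Fp_0(\xi)|\le2,\qquad|p_0^{(j)}(x)|\le C_jx^{a-1-j}\quad(x>0,\ j\ge0). \tag{A.4}$$

### A.4 Proof of Theorem 2

*Step 1: A reference law.* Let $Q_0$ be the law of the curve $t+e$, where $e$ has density $p_0$. Its operator is $K_0h=p_0*h$.

For $\theta\in\mathbb R^{N+1}$, put $X_\theta(t)=t+\sum_{j=0}^N\theta_jt^j$. Let $\Theta_1$ be a closed box with nonempty interior that contains $[0,R]\times\{0\}^N$. Take it so thin in its last $N$ coordinates that, for $\theta$ in a neighborhood of $\Theta_1$, all derivatives of $X_\theta(t)-t$ of positive order are bounded by $\frac14$ on $[0,1]$.

Let $\rho_1$ be a $C^\infty$ density that is positive precisely on the interior of $\Theta_1$. Let $Q_1$ be the corresponding law of $X_\theta$, with operator $K_1$. Integrating over $\theta_0$ shows that $K_1$ has a $C^\infty$ kernel with compact support in $u$. Hence $\|K_1h\|_b\le C_b\|h\|_0$ for every $b$.

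Fix a $C^\infty$ density $g_0$ that is positive precisely on the interior of $\mathcal I$. We have $K_1g_0(u)=\int\rho_1(\theta)X_{\theta\#}g_0(u)\,d\theta$, and this is positive whenever $u=X_\theta(t)$ with $\theta\in\Theta_1$ and $t\in\mathcal I_1$. We may therefore choose a slightly larger box $\Theta_2$, containing $\Theta_1$ in its interior, such that $K_1g_0\ge c$ on a neighborhood of the compact interval
$$\mathcal L=\{X_\theta(t):\theta\in\Theta_2,\ t\in\mathcal I_1\}.$$
Define $\rho_2$, $Q_2$, and $K_2$ from $\Theta_2$ in the same way. Put
$$P_0=(1-2\varpi)Q_0+\varpi Q_1+\varpi Q_2,$$
and write $\bar K$ for its operator. By (A.4), we can fix $\varpi>0$ so small that $\bar K$ satisfies (C3) with constant 4.

*Step 2: Perturbations of $g_0$.* Let $\psi$ be the $r$th derivative of a nonzero $C^\infty$ function supported in $(0,\ell)$, where $r\ge a+2$. For $\sigma\in\{0,1\}^J$, put
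$$\eta_\sigma(t)=\epsilon J^{-s}\sum_{j=0}^{J-1}\sigma_j\,\psi\{J(t-t_1)-j\ell\},\qquad g_\sigma=g_0+\eta_\sigma,\qquad\delta=\epsilon J^{-s-a}.$$
For small $\epsilon$, we have $g_\sigma\in\mathcal G$ and $g_\sigma\ge g_0/2$. The separation condition in (F2) holds with $\tau=c\epsilon^2J^{-2s}$.

Define $G_\sigma(u)=\varpi^{-1}\int_{-\infty}^u\bar K\eta_\sigma$. This function vanishes outside $\mathcal L$, because $\bar K\eta_\sigma$ does so and integrates to 0. We claim that
$$\sup|G_\sigma^{(j)}|\le C_j\,\delta J^{j-1}\qquad(j\ge0). \tag{A.5}$$

For the contributions of $K_1$ and $K_2$, integrate by parts $r$ times in the age variable. This gives the bound $C_j\epsilon J^{-s-r}\le C_j\delta J^{-1}$.

For the contribution of $K_0$, let $\psi^{(-1)}$ denote the compactly supported primitive of $\psi$. It is enough to sum, over the $J$ translates, the bound
$$\Big|\int p_0(x)\,\psi^{(j-1)}\{J(u-x)\}\,dx\Big|\le C_jJ^{-a}(1+J|u|)^{-2}.$$
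To verify this bound, note that the left side vanishes for $u\le0$. For $0<u\le2\ell/J$, it is at most $C_j\int_0^{2\ell/J}x^{a-1}dx$. For $u>2\ell/J$, integrating by parts $r-1$ times and using (A.4) gives $C_jJ^{-r}u^{a-r}=C_jJ^{-a}(Ju)^{a-r}$. This proves (A.5).

*Step 3: The term in $m$.* Consider the hypotheses $(g_\sigma,P_0)$. The reference data have the same law under all of them. On $\mathcal L$ we have $\bar Kg_0\ge\varpi K_1g_0\ge c$. So, by (A.5) with $j=1$, the divergence for the $m$ lengths is at most $Cm\delta^2$. Take $J=\max(8,\lceil m^{1/(2s+2a+1)}\rceil)$. The divergence is then at most $C\epsilon^2J$, and (F2) gives the lower bound $c\,r_m$. This holds whatever is observed on the reference fish.

*Step 4: Canceling the perturbation.* Let $F_\sigma$ be the distribution function of $K_1g_\sigma$. Its derivatives of each order are bounded uniformly in $\sigma$ and $J$, and $F_\sigma'\ge c$ near $\mathcal L$. For small $\epsilon$, define
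$$Y_\sigma=F_\sigma^{-1}\circ(F_\sigma-G_\sigma)$$
near $\mathcal L$, and $Y_\sigma(u)=u$ outside $\mathcal L$. Near $\mathcal L$,
$$Y_\sigma(u)-u=-G_\sigma(u)\int_0^1(F_\sigma^{-1})'\{F_\sigma(u)-yG_\sigma(u)\}\,dy .$$
By (A.5), the $j$th derivative of the integral is $O(J^j)$. Hence the $j$th derivative of $Y_\sigma(u)-u$ is $O(\delta J^{j-1})$.

It follows that $Y_\sigma$ is an increasing diffeomorphism of the line. Let $Z_\sigma$ be its inverse. Every derivative of $JY_\sigma(u/J)-u$ is $O(\delta)$, and so the same is true of $JZ_\sigma(u/J)-u$. Therefore, if $b(u)$ denotes either $Y_\sigma(u)-u$ or $Z_\sigma(u)-u$, then
$$\sup|b^{(j)}|+\sup_{\theta\in\Theta_2}\sup_t|(b\circ X_\theta)^{(j)}(t)|\le C_j\,\delta J^{j-1}\qquad(j\ge0). \tag{A.6}$$

Let $P_\sigma$ be obtained from $P_0$ by replacing each curve $X_\theta$ of the component $Q_1$ by $Z_\sigma\circ X_\theta$. Its operator is
$$K_\sigma=\bar K+\varpi(Z_{\sigma\#}K_1-K_1).$$
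The density $Z_{\sigma\#}K_1g_\sigma$ has distribution function $F_\sigma\circ Y_\sigma=F_\sigma-G_\sigma$. Hence
$$K_\sigma g_\sigma=\bar Kg_\sigma-\varpi G_\sigma'=\bar Kg_0 . \tag{A.7}$$
Thus all the hypotheses $(g_\sigma,P_\sigma)$ give exactly the same $f_U$.

We check that they belong to $\mathcal C$. The right side of (A.6) is $O(\epsilon)$ for $j\le s+a+1$, which gives (C2). Next, with $b(u)=Y_\sigma(u)-u$, the function $(Z_{\sigma\#}K_1-K_1)h$ is the derivative of
$$b(u)\int_0^1(K_1h)\{u+yb(u)\}\,dy .$$
It is therefore supported in $\mathcal L$, and its $j$th derivative is bounded by $C_j\delta J^j\|h\|_0$. Interpolation between integer orders gives
$$\|(K_\sigma-\bar K)h\|_{s+a}\le C\delta J^{s+a}\|h\|_0=C\epsilon\|h\|_0 .$$
So (C3) holds with constant 5 when $\epsilon$ is small.

*Step 5: The information in the rings.* Assume that $d_k>0$. Then $q<a+\frac12$, and so $\delta J^q\le\epsilon$. Condition on the age of a reference fish, and let $\tau_0<\dots<\tau_l$ be the ages at which its curve is read, where $l\le N$.

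With $b(u)=Z_\sigma(u)-u$, define $\Phi(\theta)$ by requiring that $X_{\Phi(\theta)}-X_\theta$ be the polynomial of degree at most $l$ that interpolates $b\circ X_\theta$ at these ages. Then $X_{\Phi(\theta)}$ and $Z_\sigma\circ X_\theta$ give identical readings.

The values $X_\theta(\tau_0),\dots,X_\theta(\tau_l)$, together with $\theta_{l+1},\dots,\theta_N$, are affine coordinates for $\theta$. In these coordinates, $\Phi$ applies $Z_\sigma$ to each of the first $l+1$ entries and fixes the others. Thus $\Phi$ is a diffeomorphism, and its inverse is given by the same construction with $Y_\sigma$ in place of $Z_\sigma$. The Jacobian determinant of the inverse is
$$\prod_{j=0}^lY_\sigma'\{X_\theta(\tau_j)\}=1+O(\delta).$$

Now let $\theta\in\Theta_2$, let $b$ be either function in (A.6), and consider the divided differences of $b\circ X_\theta$ on consecutive ages. Those of order $j\le k$ are bounded by $\sup|(b\circ X_\theta)^{(j)}|/j!\le C\delta J^q$. One of order $j>k$ is a difference of two of order $j-1$, divided by the span of $j+1\ge k+2$ ages. That span exceeds $\Delta_0$. By induction, all the divided differences are $O(\delta J^q)$. Newton's interpolation formula now gives
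$$|\Phi(\theta)-\theta|+|\Phi^{-1}(\theta)-\theta|\le C\delta J^q\qquad(\theta\in\Theta_2).$$

Let $\rho_1^\Phi$ be the density of $\Phi(\theta)$ when $\theta$ has density $\rho_1$. For small $\epsilon$, both $\rho_1^\Phi$ and $\rho_1$ vanish outside a fixed compact subset of the interior of $\Theta_2$, on which $\rho_2\ge c$. Since $\rho_1$ is Lipschitz, the change-of-variables formula shows that $|\rho_1^\Phi-\rho_1|\le C\delta J^q$.

Under $P_\sigma$, the readings can be generated as follows. With probability $1-2\varpi$, read a curve drawn from $Q_0$. Otherwise read $X_\theta$, where $\theta$ has density $(\rho_1^\Phi+\rho_2)/2$. Revealing the branch and the curve can only increase the divergence from the case $\sigma=0$. The divergence for one fish is therefore at most
$$\varpi\int\frac{(\rho_1^\Phi-\rho_1)^2}{\rho_1+\rho_2}\le C\delta^2J^{2q},$$
uniformly in its age and in the scheme.

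By (A.7), the $U_j$ contribute nothing. Taking $J=\max(8,\lceil n^{1/(2s+d_k)}\rceil)$, we find that the total divergence is at most $Cn\epsilon^2J^{-2(s+a-q)}\le C\epsilon^2J$. So (F2) gives the lower bound $c\,n^{-2s/(2s+d_k)}$.

If $d_k=0$, then the required bound is $c/n$. This is proved in Section A.5, where complete curves are observed and $f_U$ is again the same under each hypothesis. ∎

### A.5 Proof of the Lower Bound in Theorem 3

The term $r_m$ was obtained in Step 3. For the term in $n$ we use translates and, in the spirit of Neumann (1997), move a convolution factor between the age density and the error density.

Let $\omega$ be a $C^\infty$ density that is positive precisely on $(0,\ell/2)$. Let $\phi$ be a nonzero $C^\infty$ function with compact support in that interval, and put $\zeta(t)=J^{-1}\{\phi(t)\sin Jt\}'$. Then $\int\zeta=0$ and $|\zeta|\le C\omega$ for $J\ge1$. Also,
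$$\mathcal F\zeta(\xi)=\frac{\xi}{2J}\{\mathcal F\phi(\xi-J)-\mathcal F\phi(\xi+J)\}.$$
Since $\mathcal F\phi$ and $\mathcal F\omega$ decrease rapidly, we have, as $J\to\infty$,
$$\|\zeta\|_s=O(J^s),\qquad\|p_0*\zeta\|_0=O(J^{-a}),\qquad\|\omega*\zeta\|_0=o(J^{-s}), \tag{A.8}$$
and $\|\zeta*\zeta\|_0$ converges to a positive limit.

For $0<\epsilon_1\le\epsilon$, define the density $g_*(t)=(\omega+\epsilon J^{-s}\zeta)(t-t_1)$ and the probability measures
$$\nu_0=\tfrac34\delta_0+\tfrac14\omega,\qquad\nu_1=\nu_0+\tfrac14\epsilon_1\zeta,$$
where $\delta_0$ is the point mass at 0. Take curves $X(t)=t+e$, and compare the two hypotheses
$$(g,f_e)=(g_**\nu_1,\ p_0*\nu_0)\qquad\text{and}\qquad(g,f_e)=(g_**\nu_0,\ p_0*\nu_1).$$
Both age densities are supported in $\mathcal I_1$ and belong to $\mathcal G$ for small $\epsilon$. Since $\frac12\le|\mathcal F\nu_j|\le1$, both error densities yield (C3) with constant 4. Both hypotheses give $f_U=g_**p_0*\nu_0*\nu_1$.

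Observing a complete curve is equivalent to observing $e$. The difference of the error densities, $\frac14\epsilon_1p_0*\zeta$, is supported in the compact set ${\rm supp}\,p_0+{\rm supp}\,\phi$. On that set, $p_0*\nu_0\ge\frac14p_0*\omega\ge c$. By (A.8), the total divergence is therefore at most $Cn\epsilon_1^2J^{-2a}$.

Up to a translation, the age densities differ by $\frac14\epsilon_1(\omega*\zeta+\epsilon J^{-s}\zeta*\zeta)$. By (A.8), there is a $J_0=J_0(\epsilon)$ such that this has norm at least $c\,\epsilon\epsilon_1J^{-s}$ for all $J\ge J_0$.

Now apply (F1) twice. The choice $\epsilon_1=\epsilon$ and $J=\max(J_0,n^{1/(2a)})$ gives the lower bound $c\,n^{-s/a}$. The choice $\epsilon_1=\epsilon n^{-1/2}$ and $J=J_0$ gives $c\,n^{-1}$. This completes the proofs of Theorems 2 and 3. ∎
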